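# Decay rates of off-diagonal singular values in rank structured Sylvester and Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ solve $AX+XB=C$, where $A,B$ are symmetric positive definite with spectra in $[a,b]$, and $A,B,C$ are quasiseparable with orders adding up to $k\ge1$. Massei, Palitta and Robol proved that the $N$th singular value of an off-diagonal block of $X$ is $O(\rho^{-2N/k})\|X\|_2$, where $\rho>1$ depends on $b/a$. We extend their estimate to arbitrary normal $A$ and $-B$ with disjoint spectra, in terms of the Zolotarev numbers of those spectra, and show that the exponent $2/k$ is optimal in the quasiseparable class.

We then prove that this exponent is never optimal when $A$ and $B$ are banded, not both diagonal, and $k$ counts their bandwidths. For Lyapunov equations with a tridiagonal positive definite coefficient we raise it to $1/k+1/(k-1)$. If $C$ is also banded, the exponent is $3/2$, and this value is optimal. The improved bounds do not depend on the size of the matrices. They contain a power of $N$ and a constant depending on $b/a$, the orders and the bandwidths.

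## 1. Introduction

This paper is concerned with the Sylvester equation

$$AX+XB=C,\qquad A,B,C\in\mathbb R^{n\times n}.\tag{1.1}$$

Unless otherwise stated, $A$ and $B$ are symmetric with spectra in $[a,b]$, $0<a<b$. The case $B=A$ is the Lyapunov equation. When the off-diagonal blocks of the data have low rank, $X$ can be stored in a hierarchical format, at a cost governed by the singular values of its own off-diagonal blocks.

The reference estimate is due to Massei, Palitta and Robol [8, Theorem 2.7]. If $A,B,C$ are quasiseparable of orders $k_A,k_B,k_C$, then $Y=X(m+1:n,1:m)$ satisfies

$$\sigma_{1+k\ell}(Y)\le4\rho^{-2\ell}\sigma_1(Y),\qquad k=k_A+k_B+k_C,\qquad \rho=\exp\Big(\frac{\pi^2}{2\mu(a/b)}\Big),\tag{1.2}$$

where $\mu$ is the Grötzsch ring function. If all the data are banded, $k$ can be replaced by $\max\{k_A+k_B,k_C\}$ [8, Remark 2.8].

As an example, take the Poisson equation on a square, with a source concentrated on the diagonal. Finite differences give $A=B=\mathrm{trid}(-1,2,-1)$ and a diagonal $C$, so (1.2) predicts the decay $\sigma_N(Y)\lesssim\rho^{-N}$. We will obtain $\sigma_N(Y)\le c\,\rho^{-3N/2}\|C\|_2/a$, with an absolute constant $c$. A gap between (1.2) and the computed singular values of a tridiagonal problem was noticed in [8], and ascribed to the replacement of the spectra by intervals. Our results exhibit a second cause, which persists however densely the eigenvalues fill $[a,b]$.

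Hierarchical approximations of $X$ were studied by Grasedyck [4], and a divide-and-conquer solver was developed in [6]. For banded data, Haber and Verhaegen [5] and Palitta and Simoncini [10] exploit the decay of the entries of $X$. The closest later work is by Massei and Saluzzi [9, Theorem 2.3], who bound the singular values of $Y$ relative to $\|X\|_2$, using the actual spectra of diagonalizable coefficients. Their arXiv version states the bound with the index $(k_A+k_B)\ell+k_C+1$. That index cannot be correct in general (Remark 2.6), but their argument is the starting point of our Theorem 2.3.

We first extend (1.2) to general coefficients, keeping the normalization by the singular values of $Y$. Then we study the *exponent*, that is, the number $\vartheta$ in a bound $\sigma_N(Y)\le\rho^{-\vartheta N+o(N)}\|X\|_2$ that holds uniformly in $n$ for fixed $b/a$. In the following summary, $k_A$ and $k_B$ are bandwidths whenever the coefficients are banded.

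| Positive definite $A,B$ | $C$ | Exponent in [8] | Exponent proved here |
|---|---|---|---|
| quasiseparable | quasiseparable | $2/k$ | $2/k$ is optimal |
| banded, not both diagonal | quasiseparable | $2/k$ | larger than $2/k$ |
| $A=B$ tridiagonal | quasiseparable | $2/k$ | $1/k+1/(k-1)$ |
| $A=B$ tridiagonal | bandwidth $p$ | $2/\max\{2,p\}$ | $3/2$, optimal |

The gain in the second row is explicit, and it tends to zero as $b/a\to\infty$. The exponents in the last two rows do not depend on $b/a$.

Our method is to estimate products of singular values. The idea that a two-sided factorization doubles the decay rate of such products comes from Parfenov's work on Hankel operators [11].

Section 2 deals with quasiseparable coefficients. Section 3 contains the main result, Theorem 3.6, on banded coefficients. The optimality of the exponent $3/2$ is shown in Section 4, and Section 5 lists some open questions.

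## 2. Quasiseparable coefficients

### 2.1. Rank structures and notation

We write $\|\cdot\|$ for the spectral norm and $\Lambda(M)$ for the spectrum of $M$. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\dots$ are extended by zeros. We set $\kappa=b/a$ and $a_\pm=(b\pm a)/2$.

**Definition 2.1.** A matrix $M$ is *quasiseparable of order $k$* if every submatrix lying strictly below or strictly above the diagonal has rank at most $k$. It has *lower bandwidth $p$* if $M_{ij}=0$ for $i-j>p$, and *bandwidth $p$* if $M_{ij}=0$ for $|i-j|>p$.

It suffices to study $Y=X(m+1:n,1:m)$. Upper blocks are handled by reversing the order of the indices, and passing to a submatrix does not increase singular values.

For any index sets $\mathcal I,\mathcal J$, equation (1.1) gives

$$A_{\mathcal I\mathcal I}X_{\mathcal I\mathcal J}+X_{\mathcal I\mathcal J}B_{\mathcal J\mathcal J}=C_{\mathcal I\mathcal J}-A_{\mathcal I\mathcal I^c}X_{\mathcal I^c\mathcal J}-X_{\mathcal I\mathcal J^c}B_{\mathcal J^c\mathcal J},\tag{2.1}$$

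and the spectra of $A_{\mathcal I\mathcal I}$ and $B_{\mathcal J\mathcal J}$ lie in $[a,b]$. We also have

$$X=\int_0^\infty e^{-tA}Ce^{-tB}\,dt,\qquad 2a\|X\|\le\|C\|\le2b\|X\|.\tag{2.2}$$

### 2.2. Zolotarev numbers and off-diagonal blocks

Let $\mathcal R_{\ell,\ell}$ be the set of rational functions of type at most $(\ell,\ell)$, and let

$$Z_\ell(E,F)=\inf_{r\in\mathcal R_{\ell,\ell}}\frac{\sup_E|r|}{\inf_F|r|}.$$

The following facts are taken from Beckermann and Townsend [1, Theorems 2.1 and 3.3, Corollary 3.2, (3.1)–(3.2)].

**Theorem 2.2.**

1. *One has $\rho^{-2\ell}\le Z_\ell([a,b],[-b,-a])\le4\rho^{-2\ell}$. The complement of these two intervals in the Riemann sphere is conformally equivalent to the annulus $\rho^{-1}<|w|<\rho$.*
2. *There is $r_\ell\in\mathcal R_{\ell,\ell}$ with $|r_\ell|\le2\rho^{-\ell}$ on $[a,b]$ and $|r_\ell|=1$ on the imaginary axis.*
3. *If $P,Q$ are Hermitian with spectra in $[a,b]$ and $\operatorname{rank}(PM+MQ)\le\nu$, then $\sigma_{j+\nu\ell}(M)\le4\rho^{-2\ell}\sigma_j(M)$ for all $j\ge1$, $\ell\ge0$.*

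Estimate (1.2) follows by applying part 3 to (2.1), which requires spectral information on principal submatrices. The next result shows that such information is unnecessary.

**Theorem 2.3.** *Let $A,B,C,X$ be arbitrary complex matrices with $AX+XB=C$, where $A,B,C$ are quasiseparable of orders $k_A,k_B,k_C$, and let $k=k_A+k_B+k_C$. Suppose that $r\in\mathcal R_{\ell,\ell}$ has no poles in $\Lambda(A)$ and that $s=1/r$ has no poles in $\Lambda(-B)$. Then*

$$\sigma_{j+k\ell}(Y)\le\|r(A)\|\,\|s(-B)\|\,\sigma_j(Y),\qquad j\ge1.$$

*In particular, if $A$ and $-B$ are normal with disjoint spectra, then*

$$\sigma_{j+k\ell}(Y)\le Z_\ell(\Lambda(A),\Lambda(-B))\,\sigma_j(Y).$$

*Proof.* By continuity, we may assume that $r$ has $\ell$ simple finite poles $\xi_i$ and $\ell$ simple finite zeros $\eta_i$. Dividing the numerator of $1-r(x)s(y)$ by $x-y$ gives

$$1-r(x)s(y)=(x-y)\sum_{i=1}^\ell f_i(x)g_i(y),$$

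with $f_i\in\operatorname{span}_t\{(x-\xi_t)^{-1}\}$ and $g_i\in\operatorname{span}_t\{(y-\eta_t)^{-1}\}$. Hence

$$X=r(A)Xs(-B)+\sum_{i=1}^\ell f_i(A)\,C\,g_i(-B).$$

Partition all matrices after the index $m$. Inversion preserves the rank of the $(2,1)$ block. Therefore there is an orthogonal projector $P$, of corank at most $k_A\ell$, that annihilates all the blocks $[(A-\xi_tI)^{-1}]_{21}$ from the left. Likewise, there is an orthogonal projector $Q$, of corank at most $k_B\ell$, that annihilates all the blocks $[(B+\eta_tI)^{-1}]_{21}$ from the right.

By partial fractions, $P$ annihilates $r(A)_{21}$ and $f_i(A)_{21}$, while $Q$ annihilates $s(-B)_{21}$ and $g_i(-B)_{21}$. It follows that

$$PYQ=P\,r(A)_{22}\,Y\,s(-B)_{11}Q+\sum_{i=1}^\ell Pf_i(A)_{22}\,C_{21}\,g_i(-B)_{11}Q.$$

The sum has rank at most $k_C\ell$, and $Y-PYQ=(I-P)Y+PY(I-Q)$ has rank at most $(k_A+k_B)\ell$. So $Y$ differs from $P\,r(A)_{22}Ys(-B)_{11}Q$ by a matrix of rank at most $k\ell$, and Weyl's inequality concludes the proof. ∎

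**Remark 2.4.** Theorem 2.3 contains (1.2), and it also covers indefinite coefficients and interlaced spectra. Combined with Crouzeix's inequality, whose constant is now known to be $2$ (see [7]), it gives the field of values bound of [8, Theorem 2.12].

### 2.3. Optimality of the exponent

**Theorem 2.5.** *Fix $a<b$ and orders $k_A,k_B,k_C$ with $k\ge1$. Let $s_N$ be the supremum of $\sigma_N(Y)/\|X\|$ over all $n,m$ and all data satisfying the hypotheses of (1.2), with $C\ne0$. Then $s_N^{1/N}\to\rho^{-2/k}$.*

*Proof.* By (1.2), only a lower bound is needed. Fix a small $\eta>0$, and let $\rho_\eta$ be the value of $\rho$ for $E=[a+\eta,b-\eta]$. Choose $x_0,\dots,x_\ell\in E$ maximizing $\prod_{i<j}|x_i-x_j|/(x_i+x_j)$. By maximality and Theorem 2.2(1),

$$\prod_{j\ne i}\Big(\frac{x_i-x_j}{x_i+x_j}\Big)^2=\max_{x\in E}\prod_{j\ne i}\Big(\frac{x-x_j}{x+x_j}\Big)^2\ge Z_\ell(E,-E)\ge\rho_\eta^{-2\ell}.$$

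Let $D=\operatorname{diag}(x_i)$ and $u=(1,\dots,1)^T/\sqrt{\ell+1}$, and let $M$ solve $DM+MD=uu^T$. This is a positive definite Cauchy matrix, with

$$(M^{-1})_{ii}=2(\ell+1)x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2.$$

Thus $\sigma_{\ell+1}(M)\ge1/\operatorname{tr}M^{-1}\ge\rho_\eta^{-2\ell}/(2b(\ell+1)^2)$.

For the orders $(0,0,1)$, take $A=B=D\oplus D$ and $C=\begin{bmatrix}0&0\\uu^T&0\end{bmatrix}$. Then $Y=M$.

For the orders $(1,0,0)$, take

$$A=\begin{bmatrix}a_+I&\eta uu^T\\\eta uu^T&D\end{bmatrix},\qquad B=D\oplus D,\qquad C=I.$$

The Schur complement of $D+x_jI$ in $A+x_jI$ has the eigenvector $u$, with an eigenvalue $t_j\in(0,2b]$. Block inversion gives $Y=-\eta M\operatorname{diag}(t_j^{-1})$. Transposing the equation and reversing the indices gives an example for $(0,1,0)$.

Now form the direct sum of $k_A$, $k_B$ and $k_C$ copies of the corresponding examples, listing all the first halves before all the second halves. The order of the indices within each summand is preserved, so the quasiseparable orders are at most $k_A,k_B,k_C$. Moreover $\|X\|\le1/(2a)$, and $\sigma_{k(\ell+1)}(Y)\ge c(\ell+1)^{-2}\rho_\eta^{-2\ell}$ with $c>0$ independent of $\ell$. Let $\ell\to\infty$ and then $\eta\to0$. ∎

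**Remark 2.6.** The first example has $k_A=k_B=0$, $k_C=1$ and an invertible $Y$. The index $(k_A+k_B)\ell+k_C+1$ stated in [9] would force $\sigma_2(Y)=0$.

## 3. Banded coefficients

From now on $k_A$ and $k_B$ are the bandwidths of $A$ and $B$, and $\beta=\max\{k_A,k_B\}\ge1$. Define $q$ and $\gamma$ by

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\rho^{-\gamma}.$$

Since $Z_1([a,b],[-b,-a])=q^2$, Theorem 2.2(1) shows that $0<\gamma\le1$, and that $\gamma\to1$ as $\kappa\to1$.

We rescale the equation so that $a=1$. We write $\mathcal X(T)$ for the solution of (1.1) with a possibly complex right-hand side $T$. For $p\ge0$ we set

$$\mathcal I=\{m+p+1,\dots,n\},\qquad\mathcal J=\{1,\dots,m\},\qquad\mathcal Y_p(T)=\mathcal X(T)_{\mathcal I\mathcal J}.$$

The letter $c$ denotes constants depending only on $\kappa,k_A,k_B,k_C$ and $p$.

### 3.1. Products of singular values and locality

Let $\pi_d(M)=\sigma_1(M)\cdots\sigma_d(M)$, with $\pi_0=1$. This is the norm of the $d$th compound matrix of $M$, so $\log\pi_d(M(\zeta))$ is subharmonic whenever $M(\zeta)$ is holomorphic. Fix $N\ge1$, and for $\nu>0$ put

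$$[M]_\nu=\max_{1\le d\le N}\rho^{d/\nu}\,\pi_d(M)^{1/d}.$$

**Lemma 3.1.**

1. *If $\sigma_j(M)\le K\rho^{-2j/\nu}$ for all $j$, then $[M]_\nu\le K$.*
2. *$[M_1+M_2]_{\nu_1+\nu_2}\le[M_1]_{\nu_1}+[M_2]_{\nu_2}$.*
3. *Let $k\ge1$ be an integer. If $\sigma_{j+k\ell}(M)\le4\rho^{-2\ell}\sigma_j(M)$ for all $j,\ell$, then*
$$\sigma_N(M)\le4\rho^2\,\rho^{-N(1/k+1/\nu)}\,[M]_\nu.$$

*Proof.* Part 1 follows by multiplying the inequalities.

For part 2, compress $M_1$ and $M_2$ to the $d$ leading left and right singular vectors of their sum. Diagonalize the first compression by an SVD and expand the determinant of the sum. This yields

$$\pi_d(M_1+M_2)\le\sum_{e=0}^d\binom de\pi_e(M_1)\,\pi_{d-e}(M_2).$$

Now use $e^2/\nu_1+(d-e)^2/\nu_2\ge d^2/(\nu_1+\nu_2)$ and the binomial theorem.

For part 3, the choice $\ell=\lfloor(N-j)/k\rfloor$ gives $\sigma_N(M)\le4\rho^{2-2(N-j+1)/k}\sigma_j(M)$. The geometric mean over $j=1,\dots,N$ gives $\sigma_N(M)\le4\rho^{2-N/k}\pi_N(M)^{1/N}$. ∎

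Estimate (1.2) corresponds to $\nu=k$ in part 3, so our task is to control $[Y]_\nu$ for some $\nu<k$. We need the following version of a classical polynomial argument [2, 5, 10].

**Lemma 3.2.** *For every $d\ge0$, the matrix $\mathcal X(T)$ is within $2q^d\|T\|$ of a linear combination of the matrices $A^iTB^j$, $i+j<d$, whose coefficients depend only on $d$ and $\kappa$. Consequently, if $T$ has lower bandwidth $p$, every submatrix of $\mathcal X(T)$ whose positions $(i,j)$ all satisfy $i-j\ge p+g$ has norm at most $2q^{g/\beta}\|T\|$.*

*Proof.* Let $P_j$ be the Chebyshev polynomials of $[a,b]$, with sup norm one. The $j$th Chebyshev coefficient of $e^{-tx}$ has modulus at most $2e^{-ta_+}I_j(ta_-)$, where $I_j$ is the modified Bessel function. By (2.2), $\mathcal X(T)=\sum_{i,j}c_{ij}P_i(A)TP_j(B)$. The addition formula and the Laplace transform of $I_j$ give

$$\sum_{i+j=h}|c_{ij}|\le4\int_0^\infty e^{-2ta_+}I_h(2ta_-)\,dt=\frac{2q^h}{\sqrt\kappa}.$$

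The sum over $h\ge d$ is at most $2q^d$. For the second claim, take $d=\max\{0,\lceil g/\beta\rceil\}$ and note that $A^iTB^j$ has lower bandwidth $p+\beta(i+j)$. ∎

### 3.2. Right-hand sides with a lower band

**Proposition 3.3.** *If $T$ has lower bandwidth $p$, then $[\mathcal Y_p(T)]_\nu\le cN\|T\|$, both for $\nu=\beta/\gamma$ and for $\nu=k_A+k_B-\gamma\beta/8$.*

*Proof.* Let $\|T\|=1$, $X=\mathcal X(T)$, $M=\mathcal Y_p(T)$ and $t=q^{(1-1/N)/\beta}$.

*First value of $\nu$.* Number the rows and columns of $M$ by $1,2,\dots$, moving away from the diagonal of $X$. Lemma 3.2 gives $|M_{ij}|\le cq^{(i+j)/\beta}$. Hence $M=\operatorname{diag}(t^i)\,H\operatorname{diag}(t^j)$ with $|H_{ij}|\le cq^{(i+j)/(N\beta)}$, so that $\|H\|_F\le cN$. Since $\pi_d$ is submultiplicative, for $d\le N$ we get

$$\pi_d(M)^{1/d}\le cNt^d\le cN\rho^{-d\gamma/\beta}.$$

*Second value of $\nu$.* After transposing and reversing the indices if necessary, we may assume $k_B=\beta$. Let $Z=X_{\mathcal I\mathcal J^c}B_{\mathcal J^c\mathcal J}$. Only the first $\beta$ rows of $B_{\mathcal J^c\mathcal J}$ can be nonzero. So $Z$ has rank at most $\beta$, and by Lemma 3.2 its $i$th row has norm at most $cq^{i/\beta}$. Define the matrix polynomial $M(\zeta)$ by

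$$A_{\mathcal I\mathcal I}M(\zeta)+M(\zeta)B_{\mathcal J\mathcal J}=-A_{\mathcal I\mathcal I^c}X_{\mathcal I^c\mathcal J}-\operatorname{diag}(\zeta^i)Z.$$

Since $T_{\mathcal I\mathcal J}=0$, equation (2.1) shows that $M(1)=M$. We estimate $M(\zeta)$ on two circles.

On $|\zeta|=1/t$, the right-hand side has norm at most $cN$ and rank at most $\nu_1=k_A+\beta$. By Theorem 2.2(3) and Lemma 3.1(1), $[M(\zeta)]_{\nu_1}\le cN$.

On $|\zeta|=\rho^{-4/\beta}/t$, the $i$th row of $\operatorname{diag}(\zeta^i)Z$ has norm at most $c\rho^{-4i/\beta}$. Setting the rows $i>s$ to zero produces a solution $\widetilde M$ with $\|\widetilde M\|\le c$ and $\|M(\zeta)-\widetilde M\|\le c\rho^{-4s/\beta}$. Let $\mathcal I'$ be $\mathcal I$ without its first $s$ elements. The rows $\mathcal I'$ of $\widetilde M$ solve a Sylvester equation with coefficients $A_{\mathcal I'\mathcal I'}$ and $B_{\mathcal J\mathcal J}$. Its right-hand side has the left factor $A_{\mathcal I'\mathcal I'^c}$, of rank at most $k_A$. Therefore

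$$\sigma_{1+s+k_A\ell}(M(\zeta))\le c\,(\rho^{-2\ell}+\rho^{-4s/\beta}).$$

Take $s=\lceil\beta\ell/2\rceil$ and $\nu_0=k_A+\beta/2$. Then $\sigma_j(M(\zeta))\le c\rho^{-2j/\nu_0}$ for all $j$, and so $[M(\zeta)]_{\nu_0}\le c$.

The three circles theorem, with weight $\theta=(1-1/N)\gamma/4$ on the inner circle, gives

$$\pi_d(M)^{1/d}\le cN\rho^{-d(\theta/\nu_0+(1-\theta)/\nu_1)},\qquad d\le N.$$

Since $d\le N$, replacing $\theta$ by $\gamma/4$ changes only $c$. After this replacement, convexity of $1/x$ gives $\theta/\nu_0+(1-\theta)/\nu_1\ge1/(\nu_1-\gamma\beta/8)$. ∎

### 3.3. Tridiagonal Lyapunov equations

Let $B=A$ be tridiagonal, with subdiagonal entries $\alpha_i\ne0$, and let $R(z)=(zI-A)^{-1}$. Put

$$\psi(z)=R(z)e_1,\qquad\varphi_j(z)=\frac{\det\big(zI-A(1:j-1,1:j-1)\big)}{\alpha_1\cdots\alpha_{j-1}},\qquad L(z)=\psi(z)\varphi(z)^T,$$

with $\varphi_1=1$. The vector $(zI-A)\varphi(z)$ is a multiple of $e_n$. By the classical formula for the inverse of a tridiagonal matrix [13], $L_{ij}=R_{ij}$ for $i\ge j$. For all $i,j$, we have $L_{ij}(z)=O(z^{j-i-1})$ at infinity.

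Each eigenvalue of $A$ is simple, and there both $\varphi$ and the residue of $\psi$ are eigenvectors. Thus the residues of $L$ are symmetric and coincide with those of $R$. In other words, $L-R$ is a matrix polynomial.

The next lemma shows that, for products of singular values, $\mathcal Y_p(T)$ behaves as if the right-hand side of (2.1) had rank one instead of two.

**Lemma 3.4.** *If $T$ has lower bandwidth $p$, then $\pi_d(\mathcal Y_p(T))^{1/d}\le4K\rho^{1-d}$ for all $d\ge1$, where*

$$K=\frac1{2\pi}\int_{\mathbb R}\|R(\mathbf i\omega)_{\mathcal I\mathcal J}\|\sum_{s,t}|T_{st}|\,|L_{ts}(\mathbf i\omega)|\,d\omega.$$

*Proof.* Diagonalizing $A$, one checks that

$$\mathcal X(T)_{ij}=\frac1{2\pi}\sum_{s,t}T_{st}\int_{\mathbb R}R_{is}(z)R_{tj}(-z)\,d\omega,\qquad z=\mathbf i\omega.$$

Let $i\in\mathcal I$, $j\in\mathcal J$ and $T_{st}\ne0$, so that $i-j>p\ge s-t$. We claim that both factors $R$ can be replaced by $L$. This is clear if $i\ge s$ and $t\ge j$.

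If $i<s$, then $t>j$, and the integrand changes by $(L-R)_{is}(z)R_{tj}(-z)$. This function has no poles in the closed right half-plane, and it is $O(z^{(s-t)-(i-j)-2})=O(z^{-3})$. Hence its integral vanishes. The case $t<j$ is the same, with the left half-plane. We obtain

$$\mathcal Y_p(T)=\frac1{2\pi}\int_{\mathbb R}\big(\varphi(z)^TT\psi(-z)\big)\;\psi_{\mathcal I}(z)\,\varphi_{\mathcal J}(-z)^T\,d\omega.$$

On the imaginary axis, $\psi(-z)=\overline{\psi(z)}$ and $\varphi(-z)=\overline{\varphi(z)}$. Therefore

$$|\varphi_s(z)\psi_t(-z)|=|L_{ts}(z)|,\qquad\|\psi_{\mathcal I}(z)\|\,\|\varphi_{\mathcal J}(-z)\|=\|R(z)_{\mathcal I\mathcal J}\|.$$

So $\mathcal Y_p(T)=\int f\,uv^T\,d\omega$, where $f\ge0$, $\int f\,d\omega\le K$, and $u(\omega),v(\omega)$ are unit vectors. Since $A$ is tridiagonal, $u$ is a multiple of $(zI-A_{\mathcal I\mathcal I})^{-1}e_1$, and $v$ is a multiple of $(zI+A_{\mathcal J\mathcal J})^{-1}e_m$.

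Let $r_\ell$ be as in Theorem 2.2(2). As a function of $x$, the quotient $(r_\ell(z)-r_\ell(x))/(z-x)$ is a polynomial of degree less than $\ell$ divided by the denominator of $r_\ell$. Hence

$$u-r_\ell(z)^{-1}r_\ell(A_{\mathcal I\mathcal I})u$$

belongs to a space of dimension at most $\ell$ that does not depend on $\omega$. Since $|r_\ell(z)|=1$, every $u(\omega)$ is within $2\rho^{-\ell}$ of this space. The same argument applies to $v$.

On $L^2(f\,d\omega)$, define $F_1g=\int guf\,d\omega$ and $F_2g=\int g\bar vf\,d\omega$. Then $\mathcal Y_p(T)=F_1F_2^*$, and the Cauchy–Schwarz inequality gives $\sigma_{\ell+1}(F_i)\le2\sqrt K\rho^{-\ell}$ for $\ell\ge0$. Consequently

$$\pi_d(\mathcal Y_p(T))\le\pi_d(F_1)\pi_d(F_2)\le(4K)^d\rho^{-d(d-1)}.\qquad∎$$

We now estimate $K$ and remove every assumption on the $\alpha_i$.

**Proposition 3.5.** *Let $B=A$ be tridiagonal. Suppose that $T$ has lower bandwidth $p$ and vanishes outside a principal submatrix of order $w\ge1$. Then $[\mathcal Y_p(T)]_1\le cwN^{3p}\|T\|$.*

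*Proof.* Let $\|T\|=1$, and assume first that $|\alpha_i|\ge\alpha$ for all $i$, with $0<\alpha\le1$.

By the Cauchy–Schwarz inequality, the terms with $s\le t$ contribute at most $w\|R(z)\|$ to $\sum|T_{st}||L_{ts}(z)|$. There are at most $pw$ other nonzero terms, and they have $t<s\le t+p$. For these, the recurrence

$$\alpha_sL_{t,s+1}=(z-A_{ss})L_{ts}-\alpha_{s-1}L_{t,s-1}$$

gives $|L_{ts}(z)|\le((|z|+2b)/\alpha)^p\|R(z)\|$. On the imaginary axis, $\|R(z)\|\le c(1+|z|)^{-1}$. Since $(A^j)_{\mathcal I\mathcal J}=0$ for $j\le p$, the Neumann series also gives $\|R(z)_{\mathcal I\mathcal J}\|\le c(1+|z|)^{-p-2}$ there. Thus

$$K\le cw\alpha^{-p}.\tag{3.1}$$

In the general case, a diagonal similarity with entries $\pm1$ makes all $\alpha_i\ge0$. Put $\delta=1/(4N)$ and $A(\zeta)=A+\delta\zeta\operatorname{trid}(1,0,1)$. Let $M(\zeta)$ be the block $\mathcal Y_p(T)$ obtained with $A(\zeta)$ in place of $A$. For $|\zeta|\le1$ the Hermitian part of $A(\zeta)$ is at least $\frac12I$. So $M(\zeta)$ is holomorphic, and the integral in (2.2) gives $\|M(\zeta)\|\le1$.

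For $\zeta\in[\delta^2,1]$, the matrix $A(\zeta)$ is real symmetric and its subdiagonal entries are at least $\delta^3$. Its spectrum lies in $[1-2\delta,\kappa+2\delta]$. As $\rho$ depends smoothly on the endpoints, its value for this interval is at least $\rho e^{-c/N}$. For these $\zeta$, Lemma 3.4 and (3.1) give

$$\pi_d(M(\zeta))^{1/d}\le cwN^{3p}\rho^{-d},\qquad d\le N.$$

In the unit disc slit along $[\delta^2,1]$, the harmonic measure of the unit circle at the origin is $\eta=\frac4\pi\arctan\delta\le1/N$. The two-constants theorem [12] yields

$$\pi_d(M(0))^{1/d}\le(cwN^{3p}\rho^{-d})^{1-\eta}.$$

The claim follows because $\rho^{d\eta}\le\rho$. ∎

### 3.4. The improved decay rate

It remains to treat quasiseparable right-hand sides. The maximum principle will reduce them to sums of a low-rank matrix and an upper triangular one, both of moderate norm.

**Theorem 3.6.** *Let $A,B$ be symmetric positive definite, with spectra in $[a,b]$ and bandwidths $k_A,k_B$, where $\beta=\max\{k_A,k_B\}\ge1$. Assume one of the following:*

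- *(a) $C$ is quasiseparable of order $k_C$. In this case set $p=0$.*
- *(b) $C$ has bandwidth $p$. In this case set $k_C=0$.*

*Let $k=k_A+k_B+k_C$. Then every off-diagonal block $Y$ of the solution of (1.1) satisfies*

$$\sigma_N(Y)\le c\,N^{3p+2}\,\rho^{-N\left(\frac1k+\frac1{k_*}\right)}\,\|X\|,\qquad N\ge1,$$

*where $c$ depends only on $b/a$, $k$ and $p$, and*

$$k_*=\min\{k-\gamma\beta/8,\ k_C+\beta/\gamma\}<k.$$

*If $B=A$ is tridiagonal, so that $k_A=k_B=1$, the estimate holds with $k_*=k-1$.*

*Proof.* **Step 1: truncation.** Let $d=\lceil3N/\gamma\rceil$, and put

$$m_0=\max\{m-\beta d,0\},\qquad m_1=\min\{m+\beta d,n\},\qquad W=\{m_0+1,\dots,m_1\}.$$

Then $w=|W|\le cN$. Obtain $C'$ from $C$ by setting the rows $i\le m_0$ and the columns $j>m_1$ to zero. For $i+j<d$, the block $(\mathcal I,\mathcal J)$ of $A^i(C-C')B^j$ vanishes. Lemma 3.2 therefore gives

$$\|\mathcal Y_p(C)-\mathcal Y_p(C')\|\le4\rho^{-3N}\|C\|.\tag{3.2}$$

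We claim that

$$[\mathcal Y_p(C')]_{k_*}\le cN^{3p+2}\|C\|.\tag{3.3}$$

If $k_C=0$, then $C'$ is banded and vanishes outside a principal submatrix of order at most $w+2p$. So (3.3) follows from Propositions 3.3 and 3.5. In Steps 2 and 3 we prove it in case (a) with $k_C\ge1$.

**Step 2: generators.** We use a standard realization of quasiseparable matrices [3]. Let $H_s=C(s+1:n,1:s)$. Let $Q_s$ be an $(n-s)\times k_C$ matrix whose nonzero columns form an orthonormal basis of the range of $H_s$. Deleting the first row of $H_{s-1}$ leaves a matrix made of columns of $H_s$. Hence

$$Q_{s-1}=\begin{bmatrix}u_s^T\\Q_sG_s\end{bmatrix},\qquad G_s=Q_s^T\,Q_{s-1}(2:\mathrm{end},:).$$

With $v_s=Q_s^TH_se_s$, we have $\|u_s\|\le1$, $\|G_s\|\le1$, $\|v_s\|\le\|C\|$, and

$$C_{ij}=u_i^TG_{i-1}\cdots G_{j+1}v_j,\qquad i>j.\tag{3.4}$$

Regard the $G_s$ with $s\in W$ as variable complex contractions. Let $C'(G)$ be given by (3.4) in the positions with $i>j$, $i>m_0$, $j\le m_1$, and let it agree with $C'$ elsewhere. The matrix $\mathcal Y_0(C'(G))$ depends polynomially on the variables.

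Take an SVD of each original $G_s$, $s\in W$, and let its singular values vary in the closed unit disc. By the maximum principle, each $\pi_e(\mathcal Y_0(C'(G)))$ attains its maximum at a point where all of them have modulus one. So it suffices to prove (3.3) for $C'(G)$ when every $G_s$, $s\in W$, is unitary.

**Step 3: unitary generators.** Put $\Pi_s=G_s\cdots G_{m_0+1}$, with $\Pi_{m_0}=I$. Define $U\in\mathbb C^{n\times k_C}$ and $V\in\mathbb C^{k_C\times n}$ by

$$U=\begin{bmatrix}0\\(u_i^T\Pi_{i-1})_{i\in W}\\Q_{m_1}\Pi_{m_1}\end{bmatrix},\qquad V=\begin{bmatrix}Q_{m_0}^TH_{m_0}&(\Pi_j^{-1}v_j)_{j\in W}&0\end{bmatrix}.$$

By (3.4), $UV$ agrees with $C'(G)$ below the diagonal. Both matrices vanish in the rows $i\le m_0$ and in the columns $j>m_1$. Thus $T=C'(G)-UV$ is upper triangular and vanishes outside $W\times W$. Since the $\Pi_s$ are unitary,

$$\|UV\|\le(w+1)\|C\|,\qquad|T_{ij}|\le2\|C\|,\qquad\|T\|\le2w\|C\|.$$

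Theorem 2.2(3), applied to $\mathcal X(UV)$, and Lemma 3.1(1) give $[\mathcal Y_0(UV)]_{k_C}\le cN\|C\|$. Propositions 3.3 and 3.5 give $[\mathcal Y_0(T)]_{k_*-k_C}\le cN^2\|C\|$. Lemma 3.1(2) now proves (3.3).

**Step 4: conclusion.** In both cases, $\mathcal Y_p(C')$ solves an equation (2.1) whose right-hand side has rank at most $k$. By Theorem 2.2(3), Lemma 3.1(3) and (3.3),

$$\sigma_N(\mathcal Y_p(C'))\le cN^{3p+2}\rho^{-N(1/k+1/k_*)}\|C\|.$$

Since $k\ge1$ and $k_*\ge7/8$, we have $1/k+1/k_*<3$. So by (3.2) the same bound holds for $\mathcal Y_p(C)$. Finally, $\sigma_{N+p}(Y)\le\sigma_N(\mathcal Y_p(C))$ and $\|C\|\le2b\|X\|$. The shift of the index by $p$ is absorbed in $c$. ∎

For a diagonal right-hand side the constants can be made explicit. We drop the normalization $a=1$ in the next statement.

**Corollary 3.7.** *Let $B=A$ be symmetric tridiagonal with eigenvalues $\lambda_i\in[a,b]$, and let $C$ be diagonal. Then*

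$$\big(\sigma_1(Y)\cdots\sigma_N(Y)\big)^{1/N}\le2\tau\rho^{1-N}\frac{\|C\|}a,\qquad\sigma_N(Y)\le8\tau\rho^{3-3N/2}\frac{\|C\|}a,$$

*where*

$$\tau=\frac a\pi\sum_{i=1}^n\int_{\mathbb R}\frac{d\omega}{|a+\mathbf i\omega|\,|\lambda_i+\mathbf i\omega|}\le n.$$

*Proof.* By continuity we may assume that all $\alpha_i\ne0$. We have $\sum_s|R_{ss}(\mathbf i\omega)|\le\sum_i|\lambda_i+\mathbf i\omega|^{-1}$ and $\|R(\mathbf i\omega)\|\le|a+\mathbf i\omega|^{-1}$. Hence $K\le\tau\|C\|/(2a)$. Apply Lemma 3.4, and then Lemma 3.1(3) with $k=2$ and $\nu=1$. ∎

**Remark 3.8.** Let $A=\operatorname{trid}(-1,2,-1)$, and let $a,b$ be its extreme eigenvalues. Then $\lambda_i/a\ge4i^2/\pi^2$, and the $i$th term of $\tau$ is $O\big((a/\lambda_i)(1+\log(\lambda_i/a))\big)$. So $\tau$ is bounded by an absolute constant. The same is true of $\rho$, because $\kappa\ge3$. This gives the estimate announced in the introduction.

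## 4. Optimality in the tridiagonal case

The exponent $3/2$ is attained already by Toeplitz coefficients and diagonal right-hand sides.

**Theorem 4.1.** *Fix $0<a<b$ and $p\ge0$. Let $s_N$ be the supremum of $\sigma_N(Y)/\|X\|$ over all $n,m$, all symmetric tridiagonal $A=B$ with spectrum in $[a,b]$, and all $C\ne0$ of bandwidth $p$. Then $s_N^{1/N}\to\rho^{-3/2}$.*

*Proof.* The upper bound is Theorem 3.6(b). We prove the lower bound with a diagonal $C$.

**Step 1: a bi-infinite solution.** On $\ell^2(\mathbb Z)$, let $A=\operatorname{trid}(-a_-/2,\,a_+,\,-a_-/2)$, whose spectrum is $[a,b]$. The function

$$z(\xi)=a_+-\frac{a_-}2(\xi+\xi^{-1})$$

maps the unit disc $\mathbb D$ conformally onto the complement of $[a,b]$. Let $\Sigma$ and $\Gamma$ be the preimages of $[-b,-a]$ and of the extended imaginary axis.

By Theorem 2.2(1), there is a conformal map $\Phi$ of $\mathbb D\setminus\Sigma$ onto $\rho^{-1}<|w|<\rho$, with $|\Phi|\to\rho$ at the unit circle. By symmetry, $\Phi$ maps $\Gamma$ onto $|w|=1$, and we may assume $\Phi(\bar\xi)=\overline{\Phi(\xi)}$.

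Fix an integer $h\ge1$. Parametrize $\Gamma$ by $\Phi=e^{\mathbf i\theta}$, and consider the signed measure $d\chi=\pi^{-1}\cos(h\theta)\,d\theta$. Define

$$X_{ij}=X_{ji}=\int_\Gamma\xi^{\,i}\,\bar\xi^{\,-j}\,d\chi,\qquad i\ge j.$$

These entries are real, and $|X_{ij}|\le2(\max_\Gamma|\xi|)^{|i-j|}$. So $X$ is bounded uniformly in $h$. For $i>j$,

$$(AX+XA)_{ij}=\int_\Gamma\big(z(\xi)+\overline{z(\xi)}\big)\,\xi^{\,i}\bar\xi^{\,-j}\,d\chi=0.$$

Thus $C=AX+XA$ is diagonal and $\|C\|\le c$.

**Step 2: finite sections.** Let $X^{(n)}$ solve the Lyapunov equation obtained by restricting $A$ and $C$ to the indices $-n,\dots,n$. Then $\|X^{(n)}\|\le c$. Lemma 3.2, whose proof applies equally to bounded operators, shows that $X^{(n)}\to X$ entrywise and that $|X^{(n)}_{ij}|\le cq^{|i-j|}$. Therefore

$$H^{(n)}=[X^{(n)}_{i,-j}]_{0\le i,j\le n}\ \longrightarrow\ H=\Big[\int_\Gamma\xi^i\bar\xi^j\,d\chi\Big]_{i,j\ge0}$$

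in the Frobenius norm. Deleting one row of $H^{(n)}$ leaves an off-diagonal block of $X^{(n)}$. Moreover, the right-hand side of (2.1) for $H^{(n)}$ is supported in one row and one column, so it has rank at most two. Applying Theorem 2.2(3) and passing to the limit, we get

$$\sigma_N(H)\le c\,s_{N-1},\qquad\sigma_j(H)\le4\rho^{2-j}\sigma_1(H).\tag{4.1}$$

We regard $H$ as the matrix of the form $\int f\bar g\,d\chi$ on the Hardy space $H^2(\mathbb D)$.

**Step 3: upper bound for products.** Let $f,g$ be unit vectors of $H^2(\mathbb D)$. The function

$$f(\Phi^{-1}(w))\,\overline{g(\Phi^{-1}(1/\bar w))}$$

is holomorphic in the annulus. It is bounded on compact subsets, uniformly in $f$ and $g$. The integral $\int f\bar g\,d\chi$ is the sum of its Laurent coefficients of indices $\pm h$. Cauchy's estimates give $\sigma_1(H)\le\rho^{-h+o(h)}$. By (4.1),

$$\pi_N(H)\le\rho^{-hN-N^2/2+o(h^2)},\qquad N\le2h.\tag{4.2}$$

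**Step 4: lower bound for a product.** Split off from $\Phi^j$ its Cauchy integral over the curve $|\Phi|=\rho^{-1/2}$. This leaves a function $f_j$, holomorphic in $\mathbb D$, such that $|f_j-\Phi^j|\le c\rho^{-j/2}$ wherever $|\Phi|\ge1$. In particular, $\|f_j\|_{H^2}\le c\rho^j$.

Let $j_0=\lceil\sqrt h\,\rceil$, and consider

$$G=\Big[\int_\Gamma f_i\bar f_j\,d\chi\Big]_{j_0\le i,j<j_0+2h}.$$

With $\Phi^j$ in place of $f_j$, this would be the permutation matrix with ones in the positions $|i-j|=h$. The difference has norm at most $ch\rho^{-j_0/2}$, which tends to zero. So $|\det G|\ge2^{-2h}$ for large $h$.

On the other hand, submultiplicativity of $\pi_{2h}$ and Hadamard's inequality give $|\det G|\le\pi_{2h}(H)\prod_j\|f_j\|_{H^2}^2$. Hence

$$\pi_{2h}(H)\ge\rho^{-4h^2-o(h^2)}.\tag{4.3}$$

**Step 5: conclusion.** Fix $\varepsilon>0$ and take $h=\lceil(1+\varepsilon)N/2\rceil$. We have $\pi_{2h}(H)\le\pi_N(H)\,\sigma_N(H)^{2h-N}$ and

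$$4h^2-hN-N^2/2=(2h-N)(2h+N/2).$$

Thus (4.2) and (4.3) imply

$$\sigma_N(H)\ge\rho^{-2h-N/2-o(N)}=\rho^{-(3/2+\varepsilon)N-o(N)}.$$

Use (4.1), and let $\varepsilon\to0$. ∎

## 5. Final remarks

For positive definite coefficients, we have determined the worst-case decay exponent of the off-diagonal singular values in two classes of equations. It is $2/k$ for quasiseparable data, and $3/2$ for tridiagonal Lyapunov equations with a banded right-hand side. More generally, banded coefficients that are not both diagonal give a strictly larger exponent than quasiseparable coefficients of the same orders.

We do not claim that the other exponents in Theorem 3.6 are optimal. Apart from Corollary 3.7, we have not tracked the dependence of the constants on $b/a$, so the improvement over (1.2) concerns large $N$ at fixed $b/a$. It remains open whether Lyapunov equations of bandwidth larger than one admit a gain in the exponent that is independent of the condition number.
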